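# What a neighborhood of stations can reveal about tail dependence: minimax rates for factor copulas with unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maps of extremal dependence are often made by ranking the data at each station and fitting a copula to groups of nearby stations. We determine how accurate such local inference can be for the planar non-stationary exponential factor copula model, with smoothly varying rate and range, Matérn smoothness $\nu$ in a compact subset of $(0,1)$, and unknown margins at every station. We observe $N$ independent replicates at $D_0$ quasi-uniform stations, with spacing $h$, in a disc of radius $b\le1$. We assume that $D_0$ exceeds a fixed constant and that $N$ is at most polynomial in $1/h$. In the range where the errors are small, the minimax errors for the rate and the smoothness have orders
$$\varepsilon_\lambda=\{N\min(1,Nb^\nu)\}^{-1/2},\qquad \varepsilon_\nu=\{ND_0\min(1,Nh^\nu)\}^{-1/2}.$$
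The order is $\varepsilon_\lambda+\varepsilon_\nu\log(1/h)$ for the range, and $\varepsilon_\lambda+\varepsilon_\nu\log(r/h)$ for $\log(1-\chi_r)$, where $\chi_r$ is the tail dependence coefficient at distance $r\in[h,1]$. Upper and lower bounds agree up to constants. In particular, a radius of order at least $N^{-1/\nu}$ is necessary and sufficient for root-$N$ estimation of the rate. The bounds are attained by counting order reversals between threshold exceedances at nearby stations.

**Keywords:** factor copula model, fixed-domain asymptotics, minimax rate, neighborhood selection, ranks, spatial extremes.

## 1 Introduction

The risk of widespread flooding depends on whether heavy rain falls at many places together. Over a continent, both the distribution of rainfall and its spatial dependence change from place to place. Castro-Camilo and Huser (2020) deal with this in two steps. They replace the record at each station by its ranks, and then fit the exponential factor copula of Krupskii et al. (2018) to threshold exceedances in a small neighborhood of each location. This gives maps of a rate parameter $\lambda$, a range parameter $\delta$ and the tail dependence coefficient.

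Their analysis raises three questions. The first is how large the neighborhood should be; they use a marginal homogeneity test, for which they claim no optimality. The second is whether the smoothness $\nu$ can be estimated together with $\lambda$ and $\delta$; they report poor identification, and select $\nu$ by a vote among local fits. The third is how far the fitted dependence can be extrapolated beyond the neighborhood. All three depend on how much information is left in a group of strongly dependent stations when their margins are unknown.

Two bodies of work bear on this. The first concerns rank-based inference for copulas. Asymptotic normality in fixed dimension goes back to Genest et al. (1995), and efficiency for Gaussian copulas was studied by Hoff et al. (2014) and Segers et al. (2014). In high dimension, Kendall's tau estimates each entry of a latent correlation matrix at nearly the root-$N$ rate (Liu et al., 2012). These results do not give the information in a network whose correlations tend to one. Bücher and Klein (2026) review copula methods for spatial data.

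The second concerns fixed-domain asymptotics for Gaussian fields (Stein, 1999; Zhang, 2004), including local likelihood (Anderes and Stein, 2011). Simas and Wallin (2026) prove local asymptotic normality for scale and smoothness, and exhibit the logarithmic loss caused by estimating them jointly. Feuerverger et al. (1994) estimate smoothness from crossings of a level, and Chan and Wood (2004) allow one smooth transformation common to all sites. None of these works allows a separate unknown transformation at every station.

We obtain the minimax rates for this problem when $0<\nu<1$, jointly in the number of replicates, the station spacing and the neighborhood radius. To our knowledge, these are the first such rates for a spatial copula with site-specific unknown margins. The lower bounds apply to all estimators and already hold for stationary dependence. The upper bounds hold for the non-stationary model and for irregularly placed stations.

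Section 2 describes the model and states the result. Section 3 constructs the estimators, Section 4 discusses neighborhood selection, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Factor copulas observed in a neighborhood

### 2.1 The non-stationary exponential factor copula model

Following Castro-Camilo and Huser (2020), let
$$W(s)=Z(s)+E/\lambda_s,\qquad s\in\mathbb R^2. \tag{2.1}$$
Here $E$ is standard exponential, and $Z$ is an independent standard Gaussian field with the correlation function of Paciorek and Schervish (2006),
$$\rho(s,s')=\frac{2\delta_s\delta_{s'}}{\delta_s^2+\delta_{s'}^2}\,M_\nu\!\left(\frac{\sqrt2\,\|s-s'\|}{(\delta_s^2+\delta_{s'}^2)^{1/2}}\right),\qquad M_\nu(z)=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu\mathcal K_\nu(z).$$
We write $F_\lambda$ and $f_\lambda$ for the distribution function and density of $W(s)$ when $\lambda_s=\lambda$. Fix $\kappa\in(0,1/2)$, $L\ge2$, $p>0$ and positive numbers $L_1,L_2,\ldots$.

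**(A1)** We have $\nu\in[\kappa,1-\kappa]$. The functions $\lambda_s$ and $\delta_s$ take values in $[1/L,L]$, and their derivatives of order $k$ are bounded by $L_k$.

The series for the modified Bessel function $\mathcal K_\nu$ gives
$$M_\nu(z)=P_\nu(z^2)-z^{2\nu}Q_\nu(z^2), \tag{2.2}$$
where $P_\nu$ and $Q_\nu$ are entire and depend smoothly on $\nu\in(0,1)$, with
$$P_\nu(0)=1,\qquad Q_\nu(0)=a_\nu:=\frac{\Gamma(1-\nu)}{4^\nu\Gamma(1+\nu)}.$$
Consequently,
$$\rho(s,s')=B(s,s')-\|s-s'\|^{2\nu}A(s,s'), \tag{2.3}$$
where $A$ and $B$ are smooth and symmetric, $B(s,s)=1$ and $A(s,s)=a_\nu\delta_s^{-2\nu}$. At bounded distances, $1-\rho(s,s')\asymp\|s-s'\|^{2\nu}$.

### 2.2 Stations and data

**(A2)** The set $\mathcal N$ of $D_0$ stations contains $s_0$ and lies in the disc of radius $b\le1$ about $s_0$. Distinct stations are at least $h$ apart, and every point of the disc is within $Lh$ of a station.

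**(A3)** We observe $Y_i(s)=g_s\{W_i(s)\}$ for $s\in\mathcal N$ and $i=1,\ldots,N$, where $4\le N\le h^{-p}$. The $W_i$ are independent copies of (2.1). The $g_s$ are unknown, continuous and strictly increasing.

Thus $D_0\asymp(b/h)^2$. A *model* is a choice of $\nu$, $\lambda_s$, $\delta_s$ and $g_s$ satisfying these assumptions. The targets are $\nu$, $\lambda=\lambda_{s_0}$, $\delta=\delta_{s_0}$, and the tail dependence coefficient of the stationary copula with these parameters (Krupskii et al., 2018),
$$\chi_r=2-2\Phi(\sqrt{\gamma_r}/2),\qquad \gamma_r=2\lambda^2\{1-M_\nu(r/\delta)\}. \tag{2.4}$$

We also fix two threshold levels $0<u_1<u_2<1$, such as $0.8$ and $0.9$. Positive constants $c$ and $C$ may change from line to line. They depend only on $\kappa$, $L$, $(L_k)$, $p$, $u_1$ and $u_2$.

### 2.3 Minimax rates

For $h\le r\le1$, define
$$\varepsilon_\lambda=\{N\min(1,Nb^\nu)\}^{-1/2},\qquad \varepsilon_\nu=\{ND_0\min(1,Nh^\nu)\}^{-1/2},$$
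$$\varepsilon_\delta=\varepsilon_\lambda+\varepsilon_\nu\log(1/h),\qquad \varepsilon_\chi(r)=\varepsilon_\lambda+\varepsilon_\nu\log(r/h).$$

**Theorem 1.** *Assume (A1)–(A3). There are constants $c,C$ such that the following statements hold whenever $b\ge Ch$.*

*(a) Let $0<\alpha<1$. Under every model with $\varepsilon_\lambda\le c\sqrt\alpha$, the estimators of Section 3 satisfy*
$$|\hat\lambda-\lambda|\le \frac{C\varepsilon_\lambda}{\sqrt\alpha},\qquad |\hat\nu-\nu|\le \frac{C\varepsilon_\nu}{\sqrt\alpha}$$
*with probability at least $1-\alpha$. If also $\varepsilon_\delta\le c\sqrt\alpha$, then with the same probability, and for all $r\in[h,1]$,*
$$|\hat\delta-\delta|\le \frac{C\varepsilon_\delta}{\sqrt\alpha},\qquad \left|\log\frac{1-\hat\chi_r}{1-\chi_r}\right|\le \frac{C\varepsilon_\chi(r)}{\sqrt\alpha}.$$

*(b) Fix $\nu_0\in[\kappa,1-\kappa]$, evaluate the rates at $\nu_0$, and suppose that $\varepsilon_\delta\le1$. Let $\theta$ be one of $\lambda$, $\nu$, $\delta$ and $\log(1-\chi_r)$, with $r\in[h,1]$, and let $\varepsilon$ be its rate. For every estimator $\hat\theta$ computed from the data in (A3), there is a model with constant $\lambda_s$ and $\delta_s$, and with $|\nu-\nu_0|\le\varepsilon_\nu$, under which*
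$$\Pr(|\hat\theta-\theta|\ge c\varepsilon)\ge1/3.$$
*For $\theta=\lambda$, the condition $\varepsilon_\delta\le1$ can be dropped if $\varepsilon$ is replaced by $\min(1,\varepsilon_\lambda)$.*

The rates have a counting interpretation. The number of pairs of replicates that change order somewhere in the neighborhood has order $N^2b^\nu$. Such pairs carry the information about $\lambda$, which saturates at order $N$. The number of reversals between adjacent stations has order $N^2D_0h^\nu$. These carry the information about $\nu$, which saturates at order $ND_0$.

## 3 Local inference from rank reversals

### 3.1 Reversals above a threshold

Let $q_s(u)$ be the empirical $u$-quantile of the first $\lfloor N/2\rfloor$ observations at $s$. For distinct $i,j$ among the remaining replicates, put
$$I_{ij}(s,t)=\mathbf 1\{Y_i(s)>Y_j(s)>q_s(u),\ Y_i(s+t)<Y_j(s+t)\}.$$
Let $T(s,t)$ be the average of $I_{ij}(s,t)$ over ordered pairs. This is a thresholded version of Kendall's discordance rate, and it depends only on the ranks.

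Put $h_*=L_*h$, with $L_*$ a constant chosen below. Call $s\in\mathcal N$ a *base station* if $\|s-s_0\|\le b/2$. At a base station we use all lags $t$ such that $s+t\in\mathcal N$ and $h_*\le\|t\|\le2h_*$, and we write
$$t=h_*e^{z}(\cos\vartheta,\sin\vartheta),\qquad z=z_t\in[0,\log2].$$
Appendix A shows that the leading term of $T(s,t)$ is $m_s(u)e^{\nu z}$, where
$$m_s(u)=\left(\frac{2a_\nu}{\pi}\right)^{1/2}\left(\frac{h_*}{\delta_s}\right)^{\nu}J_{\lambda_s}(u),\qquad J_\lambda(u)=\int_u^1f_\lambda\{F_\lambda^{-1}(u')\}\,du'. \tag{3.1}$$

### 3.2 Removing the higher-order terms

We remove the next terms by a form of Richardson extrapolation. Besides reducing the bias, this makes the covariances between base stations summable, which is what yields the factor $D_0$ in $\varepsilon_\nu$.

Choose an integer $k_0$ with $k_0\kappa\ge3+p/2$. For a trial smoothness $v\in\mathcal V=[\kappa/2,1-\kappa/2]$, let $\mathcal R_v$ be the span of the products of a trigonometric polynomial in $\vartheta$ of degree less than $k_0$ with a solution $y(z)$ of
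$$\prod_{j,k\ge0,\ 1\le j+k<k_0}\left\{\frac{d}{dz}-v-jv-k(1-v)\right\}y=0 .$$
The solutions with unit initial data at $z=0$ give a basis of $\mathcal R_v$ that is smooth in $v$, even where characteristic roots coincide.

At each base station, regress $T(s,t)$ by least squares on $e^{vz}$, $ze^{vz}$ and this basis. Write the coefficients of $e^{vz}$ and $ze^{vz}$, respectively, as
$$\sum_t\omega_0(s,t,v)T(s,t),\qquad \sum_t\omega_1(s,t,v)T(s,t). \tag{3.2}$$

The regression is uniformly well conditioned if $L_*$ is large. Indeed, all characteristic roots exceed $v$, so the regressors are linearly independent on the rescaled annulus. By compactness, every combination with a unit coefficient vector exceeds $c$ in absolute value on some disc of radius $c$ in that annulus. For large $L_*$, such a disc contains a rescaled lag, by (A2). The number of lags is bounded. Hence $\omega_0$, $\omega_1$ and their first two derivatives in $v$ are bounded.

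### 3.3 The estimators

At level $u_1$, define the following averages over base stations:
$$H(v)=\operatorname{ave}_s\sum_t(z_t-\bar z_s)e^{-vz_t}T(s,t),\qquad G(v)=\operatorname{ave}_s\sum_t\omega_1(s,t,v)T(s,t),$$
where $\bar z_s$ is the mean of the $z_t$ at $s$.

1. Let $\tilde\nu$ minimize $|H|$ on $\mathcal V$. Let $\hat\nu$ minimize $|G|$ on $\mathcal V\cap[\tilde\nu-c_*,\tilde\nu+c_*]$, where $c_*$ is the small constant specified in Appendix A.3.
2. For $u=u_1,u_2$, let $\hat m(u)$ be the average of the first coefficient in (3.2), at $v=\hat\nu$, over the base stations within $N^{-1/2}$ of $s_0$.
3. Obtain $\hat\lambda$ from $J_{\hat\lambda}(u_2)/J_{\hat\lambda}(u_1)=\hat m(u_2)/\hat m(u_1)$. Obtain $\hat\delta$ by solving (3.1) with $\hat m(u_1)$, $\hat\lambda$ and $\hat\nu$. Obtain $\hat\chi_r$ from (2.4).

If an equation has no solution, set the corresponding estimate to one.

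## 4 Neighborhood selection

Under its assumptions, Theorem 1 answers the three questions of Section 1.

**Radius.** The rate parameter can be estimated consistently, uniformly over the margins, if and only if $N^2b^\nu\to\infty$. Its error is $O(N^{-1/2})$ if and only if $b\gtrsim N^{-1/\nu}$. A larger radius does not improve this order, even if the dependence is exactly stationary. Once a fixed minimum number of stations is present, adding stations within a given radius does not improve it either. Smooth non-stationarity affects only the constants.

**Smoothness.** Additional stations do improve the estimation of $\nu$. If $Nh^\nu\ge1$, its error has order $(ND_0)^{-1/2}$, which could not be improved by observing $W$ itself (see the end of Appendix B). If $Nh^\nu<1$ and $b$ is fixed, the order is $N^{-1}D_0^{-(2-\nu)/4}$. With bounded $D_0$, confounding between $\nu$ and $\delta$ makes the error in $\delta$ larger than that in $\lambda$ by a factor of order $\log(1/h)$.

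**Extrapolation.** The definitions give
$$\varepsilon_\nu\le C(h/b)^{1-\nu/2}\varepsilon_\lambda. \tag{4.1}$$
Therefore $\varepsilon_\chi(r)\asymp\varepsilon_\lambda$ for $h\le r\le b$, and the confounding does not affect the rate for tail dependence inside the neighborhood. For $r>b$, the additional error has order $\varepsilon_\nu\log(r/b)$, even when the model is correct at distance $r$.

## 5 Concluding remarks

With unknown margins, the information in a neighborhood is governed by two numbers, $Nb^\nu$ and $Nh^\nu$. The first controls what can be learned about the strength of tail dependence, and the second what can be learned about its decay with distance.

The result covers the value $\nu=1/2$ selected for U.S. precipitation by Castro-Camilo and Huser (2020). It does not cover $\nu\ge1$, temporal dependence, ties or a nugget effect. The constants are not optimized, and our estimators may need many more stations than the 30 or fewer used in that study. The least favorable margins are irregular, so better rates may be possible when the margins are known to be regular. We make no claim about the rate of the censored likelihood estimator.

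## Appendix A: Upper bounds

In Sections A.1 and A.2 we condition on the first half of the sample. The threshold at $s$ is then a fixed number $q$ on the scale of $W$, and we write $U_s=F_{\lambda_s}(q)$.

### A.1 Expansion of the reversal probability

Define the normalized increments
$$\xi_i(s,t)=\frac{Z_i(s+t)-Z_i(s)}{\|t\|^\nu},\qquad X_i(s,t)=\frac{W_i(s+t)-W_i(s)}{\|t\|^\nu}.$$
Given a second site $s'$ and lag $t'$, to *reveal* replicate $i$ means to condition on $E_i$, $Z_i(s')$ and $\xi_i(s',t')$. Let $\Xi$ be one plus the sum of the absolute values of the revealed variables.

**Lemma 1.** *There is $c_0>0$ with the following property. Let $d=\|s-s'\|\le1$ and $0<\|t\|,\|t'\|\le c_0d$. Reveal both, one or neither of replicates $i,j$. Put $R=d$ if both are revealed, and $R=1$ otherwise. Then the conditional expectation of $I_{ij}(s,t)$ is*
$$(\|t\|/R)^\nu\,\Psi(x,y),\qquad x=(\|t\|/d)^\nu,\quad y=t/(dx)\in\mathbb R^2.$$
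*The function $\Psi$ does not depend on $t$, and its derivatives of order at most $k_0$ are bounded by $C\Xi^C$ on $\{0\le x\le c_0^\nu,\ \|y\|\le c_0^{1-\nu}\}$. If neither replicate is revealed, we may take $d=1$, and then $\Psi(0,0)=h_*^{-\nu}m_s(U_s)$.*

*Proof.* Consider one replicate, and write $\xi=\xi(s,t)$ and $\xi'=\xi(s',t')$. Define $y'$ from $t'$ as $y$ is defined from $t$. Note that $t=dxy$ and $t/\|t\|^\nu=d^{1-\nu}y$.

Since $B$ in (2.3) is symmetric and equals one on the diagonal, its gradient vanishes there. Thus, for a smooth matrix function $B_1$,
$$\begin{aligned}
\operatorname{var}\xi&=2A(s,s+t)+d^{2-2\nu}y^TB_1(t)y,\\
\operatorname{cov}\{\xi,Z(s)\}&=-\tfrac12d^\nu x\operatorname{var}\xi,\\
\operatorname{cov}\{\xi,Z(s')\}&=d^\nu y^T\int_0^1d^{1-2\nu}\nabla_1\rho(s+vt,s')\,dv,\\
\operatorname{cov}(\xi,\xi')&=y^T\left\{\int_0^1\!\!\int_0^1d^{2-2\nu}\nabla_1\nabla_2^T\rho(s+vt,s'+v't')\,dv\,dv'\right\}y'.
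\end{aligned}$$
At distances comparable to $d$, derivatives of $\rho$ of order $k\ge1$ are $O(d^{2\nu-k})$. After substituting $t=dxy$, the two integrals are therefore smooth functions of $(x,y)$ with uniformly bounded derivatives.

Put $\zeta=\{Z(s)-\rho(s,s')Z(s')\}/d^\nu$. It is independent of $Z(s')$ and has variance of order one. The formulas above, and their counterparts for $\xi'$, extend the covariance matrix of $(Z(s'),\xi',\zeta,\xi)$ smoothly to the stated set of $(x,y)$. Its diagonal entries are of order one and its other entries are $O(c_0^\kappa)$. It is therefore uniformly positive definite when $c_0$ is small. Moreover,
$$X(s,t)=\xi+E\,d^{1-\nu}y^T\int_0^1\nabla(1/\lambda)(s+vt)\,dv .$$

For a revealed replicate $k$, put $d_k=d$. For an unrevealed one, put $d_k=1$, replace $\zeta$ by $Z(s)$, and condition temporarily on $E_k$, including it in $\Xi$. In either case, $W_k(s)=\mu_k+d_k^\nu\zeta_k$ with $\mu_k$ fixed by the conditioning, and $(\zeta_k,X_k)$ has a conditional Gaussian density $p_k$. Each derivative of $p_k$ in $(x,y,\zeta)$ of order at most $k_0$ is bounded by
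$$C\Xi^C\exp\{-c(\zeta-\bar\zeta_k)^2-c(X-\bar X_k)^2\},$$
where the conditional means $\bar\zeta_k$ and $\bar X_k$ are $O(\Xi)$.

Write $W_j(s)=w$ and $W_i(s)=w+\|t\|^\nu a$. Then $I_{ij}(s,t)=1$ exactly when $w>q$ and $0<a<X_j-X_i$. The conditional probability of this event is
$$\frac{\|t\|^\nu}{(d_id_j)^\nu}\int_{w>q,\ 0<a<X_j-X_i}p_i\!\left(\frac{w+d^\nu xa-\mu_i}{d_i^\nu},X_i\right)p_j\!\left(\frac{w-\mu_j}{d_j^\nu},X_j\right)dw\,da\,dX_i\,dX_j.$$
The domain of integration does not depend on $(x,y)$. Differentiating the first argument of $p_i$ produces factors bounded by $a\le|X_j-X_i|$. Integrating in $w$ against the narrower Gaussian factor produces $\min(d_i,d_j)^\nu=(d_id_j/R)^\nu$. This proves the derivative bounds, after averaging over the unrevealed $E_k$.

If nothing is revealed and $(x,y)=(0,0)$, the $X_k$ are $N\{0,2A(s,s)\}$ and independent of the $W_k(s)$. Hence
$$\Psi(0,0)=\mathrm E(X_j-X_i)_+\int_q^\infty f_{\lambda_s}(w)^2\,dw=\{2A(s,s)/\pi\}^{1/2}J_{\lambda_s}(U_s).\qquad\square$$

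A monomial in $(x,y)$ of degree between $1$ and $k_0-1$, multiplied by $\|t\|^\nu$, belongs to $\mathcal R_\nu$. Taylor's theorem therefore gives
$$\mathrm E\,T(s,t)=m_s(U_s)e^{\nu z_t}+R_s(t)+O(h^{\nu+k_0\kappa}), \tag{A.1}$$
where $R_s\in\mathcal R_\nu$ and $R_s(t)=O(h^{\nu+\kappa})$.

### A.2 Variance bounds

**Lemma 2.** *Let $\mathcal B$ be the set of stations within distance $\beta\le b/2$ of $s_0$. For bounded weights $\omega$, put $S=|\mathcal B|^{-1}\sum_{s\in\mathcal B}\sum_t\omega(s,t)T(s,t)$. Then*
$$\operatorname{var}S\le Ch^{2\nu}\left\{\frac1N+\frac1{N^2\max(\beta,h)^\nu}\right\}. \tag{A.2}$$
*If the weights at every station annihilate $e^{\nu z}$ and $\mathcal R_\nu$, then*
$$\operatorname{var}S\le \frac{Ch^{2\nu}}{|\mathcal B|}\left(\frac1N+\frac1{N^2h^\nu}\right). \tag{A.3}$$

*Proof.* The statistic $S$ is a U-statistic. In its variance, disjoint pairs of replicates contribute nothing. Pairs sharing one index have total weight $O(N^{-1})$, and pairs sharing both have total weight $O(N^{-2})$. All pairs have the same mean, so each covariance is at most the corresponding uncentered product moment.

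The event $I_{kl}(s',t')=1$ confines $Z_k(s')$ to an interval of length at most $\|t'\|^\nu|X_k-X_l|$. Given $E_k$, $\xi_k(s',t')$ and the other replicates, $Z_k(s')$ is Gaussian with variance in $[c,1]$ and mean $O(|\xi_k|)$. It follows that
$$\mathrm E\{\Xi^CI_{kl}(s',t')\}\le Ch^\nu. \tag{A.4}$$
The same argument applies with $l$ in place of $k$.

Put $\bar d=\max(\|s-s'\|,h)$. Let $R=\bar d$ if $\{i,j\}=\{k,l\}$, and $R=1$ if the pairs share one index. We claim that
$$\mathrm E\{I_{ij}(s,t)I_{kl}(s',t')\}\le Ch^{2\nu}R^{-\nu}. \tag{A.5}$$
If $\|s-s'\|\ge2h_*/c_0$, reveal $k$ and $l$, and apply Lemma 1 and (A.4). Otherwise $\bar d\asymp h$. For identical pairs, (A.5) then follows from (A.4). For pairs sharing one index, apply the interval argument to each of the two unshared replicates.

By (A2), the average of $\bar d^{-\nu}$ over $s,s'\in\mathcal B$ is at most $C\max(\beta,h)^{-\nu}$. This proves (A.2).

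Under the additional assumption, the weights annihilate the Taylor polynomial of degree $k_0-1$ in Lemma 1, whatever the revealed values. Thus
$$\Big|\mathrm E\Big\{\sum_t\omega(s,t)I_{ij}(s,t)\,I_{kl}(s',t')\Big\}\Big|\le Ch^{2\nu}R^{-\nu}(h/\bar d)^{k_0\kappa}.$$
For $\bar d\asymp h$, this is just (A.5). Since $k_0\kappa>2$, the sum of $(h/\bar d)^{k_0\kappa}$ over $s'$ is bounded. This proves (A.3). $\square$

### A.3 Recovering the parameters

**Lemma 3.** *The function $\lambda\mapsto\log\{J_\lambda(u_2)/J_\lambda(u_1)\}$ has a continuous and strictly positive derivative on $(0,\infty)$.*

*Proof.* Write $W=Z+V$ at one site, with $V=E/\lambda$, and let $\mu(w)=\mathrm E(V\mid W=w)$. Differentiating $F_\lambda(w)=\mathrm E\,\Phi(w-E/\lambda)$ gives
$$\partial_\lambda F_\lambda(w)=f_\lambda(w)\mu(w)/\lambda. \tag{A.6}$$
Hence $\partial_\lambda F_\lambda^{-1}(u)=-\mu\{F_\lambda^{-1}(u)\}/\lambda$. Differentiating in $u$, and using $\mu'(w)=\operatorname{var}(V\mid W=w)$, we obtain
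$$\partial_\lambda\log f_\lambda\{F_\lambda^{-1}(u)\}=\lambda^{-1}\operatorname{var}\{V\mid W=F_\lambda^{-1}(u)\}.$$
Given $W=w$, the variable $V$ is $N(w-\lambda,1)$ truncated to $(0,\infty)$. Its variance is less than one and strictly increasing in $w$, because the normal hazard function is increasing and strictly convex (Sampford, 1953).

Thus $\partial_\lambda\log J_\lambda(u)$ is the average over $(u,1)$, with a fixed positive weight, of a bounded and strictly increasing function. It is therefore strictly increasing in $u$. $\square$

For the tail coefficient, use the coordinates $(\lambda,\eta,\nu)$, where $\eta=\nu\log(h/\delta)$.

**Lemma 4.** *Let $\lambda$ and $\delta$ range over a compact subset of $(0,\infty)$, and let $\nu\in\mathcal V$ and $r\in[h,1]$. The partial derivatives of $\log(1-\chi_r)$ in $\lambda$ and $\eta$ lie in $[c,C]$. Its partial derivative in $\nu$ lies between $c\log(r/h)-C$ and $C\log(r/h)+C$.*

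*Proof.* Since $\gamma_r$ is bounded, the derivative of $\log(1-\chi_r)$ with respect to $\log\gamma_r$ lies in $[c,C]$. This settles the derivative in $\lambda$.

Put $z=r/\delta$ and $\Lambda=\log\{1-M_\nu(z)\}$. By (2.2), the derivative of $\Lambda$ in $\nu$ at fixed $z$ is $2\log z+O(1)$, and $e:=z\,\partial_z\Lambda=2\nu+O(z^{2-2\nu})$. Since $M_\nu'<0$, we also have $e\in[c,C]$.

Now $\log z=\log(r/h)+\eta/\nu$. The derivative of $\Lambda$ in $\eta$ is thus $e/\nu$, and its derivative in $\nu$ at fixed $\eta$ is
$$2\log z+O(1)+\frac e\nu\{\log(r/h)-\log z\}=\frac e\nu\log(r/h)+O(1).\qquad\square$$

*Proof of Theorem 1(a).* We now also average over the thresholds. Each $U_s$ is a uniform order statistic, so $\mathrm E(U_s-u)^2\le C/N$. Hence
$$\mathrm E\{m_s(U_s)-m_s(u)\}^2\le Ch^{2\nu}/N. \tag{A.7}$$

Define $H^\circ$ and $G^\circ$ by replacing $T(s,t)$ with $m_s(u_1)e^{\nu z_t}$ in $H$ and $G$. For large $L_*$, we have $\sum_t(z_t-\bar z_s)^2\ge c$. The sum $\sum_t(z_t-\bar z_s)e^{(\nu-v)z_t}$ then has the sign of $\nu-v$ and modulus at least $c|\nu-v|$. Therefore
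$$H^\circ(\nu)=0,\qquad |H^\circ(v)|\ge ch^\nu|v-\nu|.$$

The function $(v,\nu)\mapsto\sum_t\omega_1(s,t,v)e^{\nu z_t}$ vanishes on the diagonal, where its derivative in $\nu$ equals one. Its derivative in $v$ there is consequently $-1$. Its second derivatives are bounded, so we can choose $c_*\le\kappa/4$ such that
$$(G^\circ)'(v)\le-ch^\nu\qquad\text{for }|v-\nu|\le2c_*.$$

By (A.1), (A.2) and (A.7), each of $H$, $H'$, $G'$ and $G''$ differs from its counterpart by a term that is surely $O(h^{\nu+\kappa})$, plus a term with $L^2$ norm $O(h^\nu\varepsilon_\lambda)$, uniformly in $v$. Apply the inequality $\sup_{\mathcal V}g^2\le C\int_{\mathcal V}(g^2+g'^2)$ and recall that $h\le b/C$ is small. Outside an event of probability $C\varepsilon_\lambda^2$, we obtain $|\tilde\nu-\nu|\le c_*$ and $G'\le-ch^\nu$ on $[\nu-2c_*,\nu+2c_*]$. Then $|G(\hat\nu)|\le|G(\nu)|$, so
$$|\hat\nu-\nu|\le Ch^{-\nu}|G(\nu)|.$$

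The weights $\omega_1(s,\cdot,\nu)$ annihilate $e^{\nu z}$ and $\mathcal R_\nu$. Also $h^{k_0\kappa}\le C\varepsilon_\nu$, by (A3) and the choice of $k_0$. Thus (A.1) and (A.3) give $\mathrm E\,G(\nu)^2\le Ch^{2\nu}\varepsilon_\nu^2$. Chebyshev's inequality proves the bound for $\hat\nu$.

Next consider $\hat m(u)$ with $\hat\nu$ replaced by $\nu$. The weights $\omega_0(s,\cdot,\nu)$ annihilate $\mathcal R_\nu$ and map $e^{\nu z}$ to one. Apply (A.2) with $\beta=\min(b/2,N^{-1/2})$, for which $N^2\beta^\nu\ge c\varepsilon_\lambda^{-2}$. At the stations used, $m_s(u)-m_{s_0}(u)=O(h^\nu N^{-1/2})$. Together with (A.1) and (A.7), this bounds the $L^2$ error by $Ch^\nu\varepsilon_\lambda$.

The derivative of this statistic in $v$ is bounded by $C\operatorname{ave}_s\sum_tT(s,t)$. By (A.1) and (A.2), this is at most $Ch^\nu$ outside an event of probability $C\varepsilon_\lambda^2$. Using (4.1), we conclude that, with probability at least $1-\alpha$, the bound for $\hat\nu$ holds and
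$$|\hat m(u)/m_{s_0}(u)-1|\le C\varepsilon_\lambda/\sqrt\alpha,\qquad u=u_1,u_2.$$

Lemma 3 now gives the bound for $\hat\lambda$, and (3.1) gives $|\hat\eta-\eta|\le C\varepsilon_\lambda/\sqrt\alpha$. The identity $\log\delta=\log h-\eta/\nu$ gives the bound for $\hat\delta$. If $\varepsilon_\delta\le c\sqrt\alpha$, it also shows that the range stays in a compact set along the segment joining the true and estimated coordinates. Lemma 4 and the mean value theorem give the bound for $\hat\chi_r$. $\square$

## Appendix B: Lower bounds

### B.1 Reduction to ranks

The following argument adapts the Ramsey reduction to order-invariant procedures used by Moran et al. (1985). We need the product Ramsey theorem (Graham et al., 1990): if the $D_0$-tuples of $N$-element subsets of $\mathbb N$ are finitely colored, then for every $m\ge N$ there are $m$-element sets $A_1,\ldots,A_{D_0}$ such that all tuples of $N$-element subsets drawn from these sets have the same color.

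**Lemma 5.** *Fix two laws of $W$, a measurable function $\varphi_0:\mathbb R^{N\times D_0}\to[0,1]$, and $\epsilon>0$. There are a function $\varphi$ of the ranks, with values in $[0,1]$, and transformations $(g_s)$ for each law, such that $|\mathrm E\varphi_0(Y)-\mathrm E\varphi|\le3\epsilon$ under both laws.*

*Proof.* A tuple of $N$-element subsets of $\mathbb N$, together with a rank array, determines an integer array $a$. Color the tuple by listing, for each rank array, the average of $\varphi_0$ over $a+[0,1]^{N\times D_0}$, rounded down to a multiple of $\epsilon$. Take monochromatic sets $A_s=\{a_{s1}<\cdots<a_{sm}\}$. Their common color defines $\varphi$.

Let $g_s$ be the marginal distribution function of $W(s)$, followed by the map that sends $((k-1)/m,k/m)$ affinely onto $(a_{sk},a_{sk}+1)$ for each $k$.

The array of uniform scores has a density. As $m\to\infty$, this density is approximated in $L^1$ by its averages over cubes of side $1/m$. The probability that two replicates share an interval at some station also tends to zero. On every remaining cube the ranks are constant, and the average of $\varphi_0(Y)$ is within $\epsilon$ of $\varphi$. The two expectations thus differ by at most $2\epsilon$ for large $m$.

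Finally, modify each $g_s$ on a set of arbitrarily small probability to make it continuous and strictly increasing. $\square$

In the rest of this appendix, $W=Z+V$, where $V$ is exponential with rate $\lambda$, the field $Z$ has covariance $K(t)=\sigma^2M_\nu(\|t\|/\delta)$, and $\sigma,\delta,\lambda\in[1/2,2]$. Fix a function $\varphi$ of the ranks with values in $[0,1]$. Then $\mathcal P=\mathrm E\varphi$ is a smooth function of $\lambda$ and of the positive definite covariance matrix on $\mathcal N$. Write $d\mathcal P[k]$ for its derivative in the direction of a symmetric kernel $k$. This is linear in $k$. Put
$$n(\ell)=N(b/\ell)^2\min(1,N\ell^\nu),\qquad\text{so that}\qquad n(b)=\varepsilon_\lambda^{-2},\quad n(h)\asymp\varepsilon_\nu^{-2}.$$

We use three standard facts (Stein, 1999; Adler and Taylor, 2007).

- The reproducing kernel norm $\|\cdot\|_K$ is equivalent to that of $H^{1+\nu}(\mathbb R^2)$.
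- If $\|\sum_ka_k\psi_k\|_K^2\le\sum_ka_k^2$ for all $a$, then $K-\sum_k\psi_k\otimes\psi_k$ is a covariance. We may then write $Z=Z'+\sum_k\xi_k\psi_k$, with independent standard normal $\xi_k$ that are independent of $Z'$.
- By Dudley's entropy bound and Gaussian concentration, the oscillation of $Z$ over a disc of radius $\ell\le C$ has $L^2$ norm $O(\ell^\nu)$.

### B.2 Information at one spatial scale

A small bump added to one replicate changes the ranks only if another replicate is nearby. The next lemma turns this into an information bound. The idea is related to the revealment inequality of Schramm and Steif (2010), although the proof is direct.

**Lemma 6.** *Let $h\le\ell\le4b$. Let $k$ be even and supported in $\{\|t\|\le2\}$, with $\|k\|_{C^8}\le1$. Then*
$$\big|d\mathcal P[\ell^{2\nu}k\{(s-s')/\ell\}]\big|\le Cn(\ell)^{1/2}.$$

*Proof. Step 1: disjoint bumps.* Let $\psi$ be supported in $\{\|t\|\le2\}$, with $\|\psi\|_{C^2}\le1$. For $x\in[0,5)^2$ and $a\in\mathbb Z^2$, put
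$$\psi_a(s)=c_1\ell^\nu\psi(s/\ell-x-5a).$$
Keep only the $O\{(b/\ell)^2\}$ indices whose supports meet $\mathcal N$.

The supports are disjoint. A combination of the $\psi_a$ with unit coefficient vector therefore has $L^2$ norm $O(c_1\ell^{\nu+1})$ and $H^2$ norm $O(c_1\ell^{\nu-1})$. By interpolation, its $H^{1+\nu}$ norm is $O(c_1)$. For small $c_1$, we may thus write $Z_i=Z_i'+\sum_a\xi_{ia}\psi_a$. Differentiating with respect to the common variance of the $\xi_{ia}$ gives
$$d\mathcal P\Big[\sum_a\psi_a\otimes\psi_a\Big]=\frac12\,\mathrm E\Big\{\varphi\sum_{i,a}(\xi_{ia}^2-1)\Big\}. \tag{B.1}$$
We claim that this is $O\{n(\ell)^{1/2}\}$. If $N\ell^\nu\ge1$, the claim follows from the Cauchy–Schwarz inequality. Steps 2 and 3 treat the other case.

*Step 2: the effect of one other replicate.* Fix every variable except $\xi=\xi_{ia}$. The ranks partition the $\xi$-axis into intervals. The cut points are the values at which $W_i(s)=W_j(s)$ for some $j\ne i$ and some station with $\psi_a(s)\ne0$. Let $m_{ia}$ be the conditional mean of $\xi^2-1$ given this partition. Since $\varphi$ is constant on its intervals, we may replace $\xi_{ia}^2-1$ by $m_{ia}$ in (B.1).

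Consider any interval partition, and refine it by adding the cut points due to one replicate $j$. Let $m^-$ and $m^+$ be the conditional means of $\xi^2-1$ before and after refinement. We show that
$$\mathrm E(m^+-m^-)^2\le C\ell^\nu. \tag{B.2}$$

Let $W_i^0$ be $W_i$ with $\xi$ set to zero. No new cut point lies in $(-y_*,y_*)$, where
$$y_*=\min_{s\in\mathcal N\cap\operatorname{supp}\psi_a}|W_i^0(s)-W_j(s)|/(c_1\ell^\nu).$$
The mean of $\xi^2$ over an interval containing $y$ is at most $2+y^2$. Hence $|m^+(y)|\le1+y^2$.

Each old interval meeting $(-y_*,y_*)$ contains exactly one new interval that meets this set. Give the whole old interval the value of $m^+$ on that new interval, and give all other old intervals the value zero. The resulting function agrees with $m^+$ on $(-y_*,y_*)$ and is bounded by $1+y_*^2$. Since $m^-$ is the best approximation to $m^+$ that is constant on old intervals,
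$$\mathrm E_\xi(m^+-m^-)^2\le4\,\mathrm E_\xi\{(1+\xi^2)^2\mathbf 1(|\xi|\ge y_*)\}\le Ce^{-y_*}.$$

Given everything except $V_j$, the event $y_*\le y$ confines $V_j$ to an interval. Its length is at most $2c_1\ell^\nu y$ plus the oscillation of $W_i^0-Z_j$ on the support of $\psi_a$. Since $V_j$ has a bounded density, $\Pr(y_*\le y)\le C(1+y)\ell^\nu$. This proves (B.2).

*Step 3: summing over replicates and bumps.* The variable $m_{ia}$ has mean zero over $\xi_{ia}$, and it does not depend on $\xi_{ja'}$ when $a'\ne a$. Terms belonging to different bumps are therefore orthogonal.

Fix $a$ and omit it from the notation. Adding the cut points of the other replicates one at a time gives orthogonal martingale increments. By (B.2), $\mathrm Em_i^2\le CN\ell^\nu$.

For $j\ne i$, let $m_i^{(j)}$ be computed without the cut points due to $j$. It does not depend on $\xi_j$, and it has mean zero over $\xi_i$. Thus $m_i^{(j)}m_j$, $m_im_j^{(i)}$ and $m_i^{(j)}m_j^{(i)}$ all have mean zero, and (B.2) gives
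$$\mathrm E(m_im_j)=\mathrm E\{(m_i-m_i^{(j)})(m_j-m_j^{(i)})\}\le C\ell^\nu.$$
Hence $\mathrm E(\sum_{i,a}m_{ia})^2\le C(b/\ell)^2N^2\ell^\nu$. This proves the claim about (B.1).

*Step 4: general kernels.* Let $\psi_0\ge0$ be smooth, radial and positive exactly on $\{\|t\|<2\}$. Then $\psi_0*\psi_0\ge c$ on the support of $k$. Fourier inversion gives
$$k(t)=(\psi_0*\psi_0)(t)\int\cos(\omega^Tt)\,g(\omega)\,d\omega,\qquad |g(\omega)|\le C(1+\|\omega\|)^{-8}.$$
Put $\psi_{\omega1}(t)=\psi_0(t)\cos(\omega^Tt)$ and $\psi_{\omega2}(t)=\psi_0(t)\sin(\omega^Tt)$. Then
$$k(s-s')=\sum_{j=1}^2\int g(\omega)\int_{[0,5)^2}\sum_{a\in\mathbb Z^2}\psi_{\omega j}(s-x-5a)\,\psi_{\omega j}(s'-x-5a)\,dx\,d\omega.$$
We have $\|\psi_{\omega j}\|_{C^2}^2\le C(1+\|\omega\|)^4$, which is integrable against $|g|$. Rescale by $\ell$, and apply the bound on (B.1) and the linearity of $d\mathcal P$. $\square$

### B.3 Information in the common level

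**Lemma 7.** *With $1$ denoting the constant kernel, $|\partial_\lambda\mathcal P|+|d\mathcal P[1]|\le Cn(b)^{1/2}$.*

*Proof. Step 1: separating the level.* Put $\rho_0(s)=K(s-s_0)/\sigma^2$. Let $\psi_1$ be smooth, compactly supported and equal to one on the unit disc. The function
$$\psi(s)=\rho_0(s)+\{1-\rho_0(s)\}\psi_1\{(s-s_0)/b\}$$
equals one on $\mathcal N$. Its first term has squared norm $\sigma^{-2}$. The second term vanishes at $s_0$, so it is orthogonal to the first.

By (2.2), the second term has the form $b^{2\nu}g\{(s-s_0)/b\}$, where the Fourier transform of $g$ is $O\{(1+\|\omega\|)^{-2-2\nu}\}$. Thus $g$ is bounded in $H^{1+\nu}$, and by scaling the second term has norm $O(b^\nu)$.

Put $\sigma_0=\|\psi\|_K^{-1}$. Then $\sigma_0\ge c$ and $\sigma^2-\sigma_0^2\le Cb^{2\nu}$. On $\mathcal N$ we may write
$$W_i(s)=w_i+Z_i'(s),\qquad w_i=\sigma_0\xi_i+V_i,$$
with $Z_i'$ independent of $w_i$. The field $Z_i'$ has variance $O(b^{2\nu})$ and the same increments as $Z_i$. Hence $\Delta_i=\max_{\mathcal N}|Z_i'|$ satisfies $\mathrm E\Delta_i^2\le Cb^{2\nu}$.

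*Step 2: the score as a divergence.* Changing $\lambda$, or adding a constant to $K$, changes only the density $f$ of the $w_i$. In both cases the derivative of $f$ is $-(af)'$. By the calculation in (A.6) and by the heat equation, respectively,
$$a(w)=-\mathrm E(V\mid w)/\lambda\qquad\text{or}\qquad a(w)=-f'(w)/\{2f(w)\}.$$
We have $f'(w)/f(w)=\{\mathrm E(V\mid w)-w\}/\sigma_0^2$. The first two derivatives of $\mathrm E(V\mid w)$ are multiples of the second and third cumulants of a normal variable truncated to a half-line, and these are bounded. Thus $a'$, $a''$ and $(\log f)''$ are bounded.

For a vector field $\mathbf a$ on $\mathbb R^N$, put
$$\mathcal D\mathbf a=\sum_i\{\partial_ia_i+a_i(\log f)'(w_i)\}.$$
The derivative to be bounded is $-\mathrm E(\varphi\,\mathcal D\mathbf a)$, with $a_i=a(w_i)$. Here $\mathcal D\mathbf a$ is a sum of $N$ independent centered terms of bounded variance. This proves the lemma if $Nb^\nu\ge1$.

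*Step 3: a smaller field with the same effect on the ranks.* Suppose that $Nb^\nu<1$, and condition on the $Z_i'$. Put $O_i=[w_i-\Delta_i,w_i+\Delta_i]$ and
$$\tilde a_i=\int_{-\infty}^{w_i}a'(y)\,\mathbf 1\Big(y\in\bigcup_kO_k\Big)\,dy.$$
This defines a bounded Lipschitz vector field $\tilde{\mathbf a}$.

The function $\varphi$ is constant on the cells cut out by the hyperplanes $w_i-w_j=Z_j'(s)-Z_i'(s)$. On such a hyperplane, $O_i\cup O_j$ contains the segment from $w_i$ to $w_j$, so $\tilde a_i-\tilde a_j=a_i-a_j$. Thus $\mathbf a-\tilde{\mathbf a}$ is tangent to every cell boundary. The divergence theorem, applied on each cell, gives
$$\mathrm E(\varphi\,\mathcal D\mathbf a)=\mathrm E(\varphi\,\mathcal D\tilde{\mathbf a}).$$
There is no contribution from infinity, because $f$ decays exponentially.

Two integrations by parts, justified for bounded Lipschitz fields by mollification, give the standard identity
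$$\mathrm E(\mathcal D\tilde{\mathbf a})^2=\mathrm E\sum_{i,j}\partial_j\tilde a_i\,\partial_i\tilde a_j-\mathrm E\sum_i\tilde a_i^2(\log f)''(w_i). \tag{B.3}$$
We now also average over the $Z_i'$. Since $|\tilde a_i|\le C\sum_k\Delta_k$, the last term is $O(N^3b^{2\nu})=O(N^2b^\nu)$.

For the first term, all the partial derivatives are bounded by $C$. If $O_j$ lies entirely to the right of $O_i$, then $\partial_j\tilde a_i=0$. An off-diagonal product therefore vanishes unless $O_i$ and $O_j$ meet. If $O_i$ meets no other interval, then
$$\partial_i\tilde a_i=a'(w_i)-a'(w_i-\Delta_i)=O(\Delta_i).$$
As $f$ is bounded, the expected number of pairs of intervals that meet is $O(N^2b^\nu)$. Thus (B.3) is $O(N^2b^\nu)$, and the Cauchy–Schwarz inequality completes the proof. $\square$

### B.4 The least favorable paths

*Proof of Theorem 1(b).* Let $\beta$ be smooth, radial and supported in $\{1/2\le\|t\|\le2\}$, with $\sum_{j\ge0}\beta(t/2^j)=1$ for $\|t\|\ge1$. Put $\ell_j=2^jh$. A kernel $k$ with $k(0)=0$ agrees at all station lags with
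$$\sum_{j:\ \ell_j\le4b}k(t)\beta(t/\ell_j). \tag{B.4}$$
We use three paths, indexed by $\tau$, starting from $\lambda=\delta=\sigma=1$ and $\nu=\nu_0$.

*Rate.* Take $\lambda=1+\tau$. Lemma 7 gives $|\partial_\tau\mathcal P|\le C/\varepsilon_\lambda$.

*Range.* Take $\delta=1+\tau$ and $\sigma=\delta^\nu$, and leave the law of $V$ fixed. Dividing $W$ by $\sigma$ does not change the ranks, and gives model (2.1) with range $\delta$ and rate $\delta^\nu$. By (2.2),
$$K(t)=\delta^{2\nu}P_\nu(\|t\|^2/\delta^2)-\|t\|^{2\nu}Q_\nu(\|t\|^2/\delta^2).$$
Therefore $\partial_\tau K$ is the sum of a constant, $\|t\|^2$ times a smooth radial function, and $\|t\|^{2\nu+2}$ times a smooth radial function.

Apply Lemma 7 to the first part. Apply Lemma 6 with $\ell=2b$ to the second part, after a smooth cutoff outside $\{\|t\|\le2b\}$. Apply (B.4) and Lemma 6 to the third part. Since $n(\ell_j)^{1/2}\le C(b/\ell_j)n(b)^{1/2}$, we obtain
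$$|\partial_\tau\mathcal P|\le Cn(b)^{1/2}+C\sum_j\ell_j^2\,n(\ell_j)^{1/2}\le C/\varepsilon_\lambda.$$

*Smoothness.* Take $\nu=\nu_0+\tau$ and $\delta=h^{\tau/\nu}$, so that $\eta=\nu\log(h/\delta)$ is constant. Choose the sign of $\tau$ to keep $\nu$ in $[\kappa,1-\kappa]$. For $|\tau|\log(1/h)\le c$, the range stays near one, and $\ell^\nu\asymp\ell^{\nu_0}$ for $h\le\ell\le4$. Now
$$K(t)=P_\nu(\|t\|^2/\delta^2)-\|t\|^{2\nu_0}(\|t\|/h)^{2\tau}Q_\nu(\|t\|^2/\delta^2),$$
and $|\partial_\tau\delta|\asymp\log(1/h)$. After rescaling by $\ell_j$, the $j$th term of (B.4) for $\partial_\tau K$ has $C^8$ norm at most
$$C\{(1+j)\ell_j^{2\nu}+\ell_j^2\log(1/h)\}\le C(1+j)\ell_j^{2\nu},$$
where we used $\log(1/h)=j\log2+\log(1/\ell_j)$. Since $n(\ell_j)\le2^{-j(2-\nu)}n(h)$, Lemma 6 yields
$$|\partial_\tau\mathcal P|\le Cn(h)^{1/2}\sum_{j\ge0}(1+j)2^{-j(2-\nu)/2}\le C/\varepsilon_\nu.$$

Stop the first two paths at $\tau=c\min(1,\varepsilon_\lambda)$. Stop the third at $|\tau|=c\varepsilon_\nu$, which is allowed because $\varepsilon_\delta\le1$. For small $c$, the expectation of every $[0,1]$-valued function of the ranks changes by at most $1/10$ along each path. By Lemma 4 and the definitions of the paths, the targets change by at least the following amounts.

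| Path | Separation of the endpoints |
|---|---|
| Rate | $c\min(1,\varepsilon_\lambda)$ in $\lambda$ and in $\log(1-\chi_r)$ |
| Range | $c\min(1,\varepsilon_\lambda)$ in $\delta$ |
| Smoothness | $c\varepsilon_\nu$ in $\nu$; $c\varepsilon_\nu\log(1/h)$ in $\delta$; $c\varepsilon_\nu\log(r/h)$ in $\log(1-\chi_r)$ if $r\ge Ch$ |

If $r<Ch$, then $\varepsilon_\chi(r)\asymp\varepsilon_\lambda$ by (4.1). Thus, for each target, one of the paths separates its endpoints by a constant multiple of the stated rate.

Suppose that an estimator had error less than half this separation, with probability greater than $2/3$, at both endpoints and for all margins. Choosing the nearer endpoint would give a test $\varphi_0(Y)$ whose expectations differ by more than $1/3$ for all margins. By Lemma 5, there are margins for which they differ by at most $1/10+6\epsilon$. Taking $\epsilon$ small gives a contradiction. $\square$

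The Cauchy–Schwarz bound in Step 1 of Lemma 6 holds for every $[0,1]$-valued function of the latent values $W_i(s)$. When $Nh^\nu\ge1$ and $\varepsilon_\delta\le1$, the smoothness path therefore gives the lower bound $c(ND_0)^{-1/2}$ even if these values are observed.
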